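# Beyond Calibration: Rank-Only Backtracking for Near-Optimal Test-Time Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Process reward models (PRMs) steer language-model reasoning by scoring partial solutions. The standard guarantees for PRM-guided search require these scores to approximate the generator's probability of success, which trained PRMs need not do. We show that the *order* of the scores is enough, provided the search can return to earlier prefixes. Our method, *Entry-Point Backtracking*, ranks prefixes of all lengths together and regrows each high-scoring run from its first prefix. It finds, and approximately samples, a correct trace with $O(A\log(2/Z))$ generated steps. Here $Z$ is the generator's success probability, and $A$ measures the PRM under its best monotone recalibration, which the method never sees. If some recalibration is accurate up to a factor $\kappa$, the cost is $O(C\kappa^2T\log(2/Z))$ for horizon $T$ and one-step coverage $C$. The bound in $A$ and $Z$ is optimal up to a factor $\log^3A$, even among algorithms that are given the recalibration. Backtracking is necessary to attain it. On one family our method uses $O(T\log T)$ steps, while every frontier-only method needs $\Omega(T^2)$. A polynomial gap remains when frontier-only methods may restart and remember all earlier observations.

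## 1 Introduction

Test-time scaling spends generated tokens to raise the chance of a correct answer [2, 3]. If a trace has $T$ steps and is correct with probability $Z$, independent sampling needs about $T/Z$ steps. A PRM can reduce this cost exponentially. When its scores approximate the value function of the generator, random-walk backtracking and sequential Monte Carlo (SMC) have polynomial cost [4, 5, 6].

Tran et al. [1] stress that a trained PRM is a proxy for correctness and should not be treated as a calibrated value function. They argue that this hurts frontier-only methods, which cannot return to a discarded prefix. They propose Subpool Selection and Power Backtrack SMC, which keep a persistent pool of earlier prefixes, and report substantial token savings. Their theorem gives consistency for a PRM-defined proxy distribution as the number of particles grows.

This leaves two questions. How many tokens does it take to reach a *correct* trace with a miscalibrated PRM? And does returning to earlier prefixes save tokens over *every* frontier-only method? The calibrated theory gives little reason to expect such a saving, since SMC already matches the guarantees of random-walk backtracking there [5].

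We answer both questions by changing how top-ranked prefixes are used. Greedy selection expands them. We use them to set a threshold, and then return to the prefixes at which traces crossed that threshold from below. An over-scored dead end therefore sends compute back to the start of the run that produced it.

**Contributions.** We introduce Entry-Point Backtracking (EPB), which only compares scores, and bound its cost for an arbitrary PRM (Theorem 1). We prove a nearly matching lower bound that holds even when the calibration is known (Theorem 2). We then separate EPB polynomially from all frontier-only methods, with or without restarts, and from Greedy and Subpool Selection (Theorem 3). Table 1 summarizes the bounds. All proofs are in the appendices.

| Instances | Cost of EPB | Lower bound | Applies to |
|---|---|---|---|
| Area $\le A$, $Z\ge2^{-L}$ | $O(AL)$ | $\Omega(AL/\log^3A)$ | all algorithms |
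| $A=2T$, $L=\log_2A$ | $O(T\log T)$ | $\Omega(T^2)$ | frontier-only methods; Greedy and Subpool Selection |
| $A=2T$, $L=\Theta(T^{1/3}\log T)$ | $O(T^{4/3}\log T)$ | $\Omega(T^{5/3}/\log^2T)$ | frontier-only methods with restarts |

*Table 1: Generated steps needed for constant success probability. Section 3.2 defines the area, and Section 6 gives the parameter ranges.*

## 2 Related Work

**Test-Time Scaling.** Best-of-$N$ and beam search are the usual ways to spend a budget under a verifier [2, 3]. Miscalibration can be addressed by fitting a calibration model on additional data [7]. Our method uses no such data. The practice of ranking prefixes of different lengths in one pool comes from Tran et al. [1].

**Sequential Monte Carlo.** For a $\kappa$-accurate value function and one-step coverage $C$, Golowich et al. [5] sample to constant accuracy with $\widetilde O(C^2\kappa^6T^2)$ steps. Zhu and Lu [6] obtain a quadratic bound under Bellman error $O(1/T)$. Both use the numerical scores as weights. Our bound $O(C\kappa^2T\log(2/Z))$ needs only their order. It is also smaller, because $\log(1/Z)\le T\log C$. On the other hand, the bound of [5] is polylogarithmic in the inverse sampling error, while ours is polynomial.

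**Multilevel Splitting.** EPB borrows several devices from rare-event simulation. Stopping a copy when it falls below its threshold comes from RESTART [10, 11]. Restarting in stages from stored crossing points is used in forward flux sampling [12]. Quantile thresholds and pilot runs appear in [13, 14]. Adaptive multilevel splitting [13] also depends only on the order of scores, and is known to be unbiased [15] and asymptotically normal [16]. It ranks *trajectories* by their maximum score. EPB ranks *all expanded prefixes*, so its thresholds respond to where steps are spent. This choice, combined with a last-crossing identity, gives a finite-budget comparison with the best recalibration.

**Backtracking in LLMs.** Rohatgi et al. [4] adapt the Sinclair–Jerrum walk [8] to approximate value functions. One of our hard instances uses a verifier delayed by one step, as in an example of theirs. Azarmehr, Behnezhad and Ghafari [9] characterize optimal rewinding in a known Markov chain and separate it exponentially from independent trajectories. Their optimal policy either retries the current prefix or moves to a child, so it is frontier-only in the broad sense used below. We know of no earlier polynomial separation from this whole class that is attained by a general PRM-guided method.

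## 3 Problem Setup and Frontier-Only Search

We define the model, a measure of PRM quality that depends only on ranks, and the frontier-only class.

### 3.1 Prefixes, scores and cost

A *trace* consists of $T$ steps from a finite alphabet; shorter traces are padded. The prompt $x_0$ is the prefix of length zero. We write $p(z)$ for the probability that the generator produces the prefix $z$, and consider only prefixes with $p(z)>0$. The parent of $z$ is $\mathrm{pa}(z)$. A prefix is *open* if $\mathrm{len}(z)<T$.

The PRM gives each open prefix a score $r(z)\in\mathbb R$, with ties allowed. By convention, $r(z)=+\infty$ for complete traces. Some traces are *correct*, and the target $\sigma$ is $p$ conditioned on correctness.

An *expansion* samples one step from the generator after $x_0$ or after a previously generated open prefix, and scores the result. Cost is the number of expansions.

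### 3.2 The area of a PRM

For a set $G$ of traces, let $V_G(z)$ be the probability that the generator completes $z$ to a trace in $G$.

**Definition 1.** A *witness* is a nonempty set $G$ of correct traces together with a nondecreasing function $g:\mathbb R\to[0,\infty)$ such that
$$V_G(y)\le g\big(r(\mathrm{pa}(y))\big)\qquad\text{for every prefix }y\ne x_0. \tag{1}$$
Its *mass* and *area* are
$$Z=p(G),\qquad A=\frac1Z\sum_{z\text{ open}}p(z)\,g(r(z)).$$

Thus $g$ recalibrates the PRM until it is optimistic, and $A$ measures how much over-scoring results. Averaging (1) over children gives $V_G(z)\le g(r(z))$, so $A\ge T$.

Every PRM has a witness if a correct trace exists. For any $G$, the best choice is $g(s)=\max\{V_G(y):r(\mathrm{pa}(y))\le s\}$, with $\max\emptyset=0$. The resulting area depends only on the order of the scores. Correct traces that are badly under-scored may be left out of $G$. Prefixes with no correct continuation may have arbitrarily high scores, and are charged in proportion to their probability.

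### 3.3 Frontier-only methods

A *pass* is a sequence of expansions whose parents have nondecreasing lengths, where each parent is $x_0$ or was generated in the same pass. A *frontier-only* method makes one pass. Beam search and standard SMC are examples. The class also allows adaptive widths and any use of the numerical scores.

A frontier-only method *with restarts* makes any number of passes in succession. It remembers everything it observed in earlier passes.

## 4 Entry-Point Backtracking

### 4.1 Rollouts and entry points

Thresholds take values in $[-\infty,\infty)$. If $r(z)>s$, an *$s$-rollout* from $z$ is a path $y_0=z,y_1,\ldots$ obtained by expanding $y_i$ as long as $y_i$ is open and $r(y_i)>s$. It ends at a complete trace or at the first score that is at most $s$.

For $s'\ge s$, the prefix $y_i$ is an *$s'$-entry* of this rollout if $r(y_i)>s'$ and either $i=0$ or $r(y_{i-1})\le s'$. The entries are the first prefixes of the maximal runs above $s'$. A rollout may have several entries or none.

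### 4.2 The algorithm

> **Algorithm 1: Entry-Point Backtracking**
>
> **Require:** rank $N$, number of rounds $R$.
>
> Set $\mathcal P_0=\{x_0\}$ and $s_0=-\infty$. For $t=0,\ldots,R-1$:
>
> 1. **Rank.** Run one *pilot* $s_t$-rollout from each member of $\mathcal P_t$. Let $s_{t+1}$ be the $N$-th highest score among the prefixes these rollouts expand, counted with multiplicity. If there are fewer than $N$, set $s_{t+1}=s_t$.
> 2. **Regrow.** Run two fresh $s_t$-rollouts from each member of $\mathcal P_t$.
> 3. **Backtrack.** Let $\mathcal P_{t+1}$ be the multiset of all $s_{t+1}$-entries of the fresh rollouts.
>
> Run one $s_R$-rollout from each member of $\mathcal P_R$. Return the multiset $\mathcal O$ of complete traces at which these rollouts end.

The pool contains prefixes of different lengths, and a member stays in it until the threshold reaches its score. Complete traces are stored with multiplicities, and rollouts from them are free. The algorithm never checks correctness. As in Best-of-$N$, an outcome verifier is needed only to select from the output.

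## 5 Guarantees

### 5.1 Arbitrary PRMs

**Theorem 1 (EPB competes with every recalibration).** *Let $(G,g)$ be any witness, with mass $Z$ and area $A$. Let $0<\varepsilon<1$, $N\ge6A/\varepsilon^2$ and $R\ge\log_2(1/(\varepsilon Z))$. Then:*

1. *EPB makes at most $36N(R+1)$ expansions in expectation.*
2. *The output contains a trace of $G$ with probability at least $1-3\varepsilon$.*
3. *Choose uniformly among the members of $\mathcal O$ that lie in $G$, and report failure if there are none. The result is within total variation distance $7\varepsilon$ of $p(\cdot\mid G)$.*

For constant $\varepsilon$, the cost is $O(A\log(2/Z))$. When $G$ contains all correct traces, part 3 samples the true target $\sigma$.

The proof tracks the probability that a pool member reaches $G$ without ever falling to the current threshold. Summed over the pool and scaled by $2^{-t}$, this is a martingale, because every trace has exactly one *last* entry above each threshold. Its variance is controlled by $\sum_t2^{-t}g(s_{t+1})$, however much the scores oscillate. The Top-$N$ rule keeps the expectation of this sum below $6AZ/N$ for every $g$ at once.

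### 5.2 Miscalibrated value functions

Let $V^\star(z)$ be the probability of completing $z$ correctly, and let $Z^\star=V^\star(x_0)>0$.

**Corollary 1.** *Suppose $V^\star(y)\le CV^\star(\mathrm{pa}(y))$ for all $y\neq x_0$. Let $\widehat V=f\circ r$ for an unknown nondecreasing $f\ge0$.*

*(a) If $V^\star/\kappa\le\widehat V\le\kappa V^\star$ on open prefixes, EPB samples $\sigma$ to any constant accuracy at cost $O(C\kappa^2T\log(2/Z^\star))$.*

*(b) Suppose instead that, for each length $h<T$,*
$$\mathbb E_p[\widehat V(x_{1:h})]\le\kappa Z^\star,\qquad \mathbb E_\sigma\big[V^\star(x_{1:h})/\widehat V(x_{1:h})\big]\le\kappa .$$
*Then EPB outputs a correct trace with probability at least $3/4$ at cost $O(C\kappa^2T^2\log(2/Z^\star))$.*

### 5.3 Unknown parameters

A restart schedule in the spirit of [18] removes the need to know $A$ and $Z$.

**Corollary 2.** *Given an exact outcome verifier, a fixed schedule of EPB runs finds a correct trace at expected cost $O(AL\log(AL/T))$, where $L=\log_2(12/Z)$. This holds simultaneously for all witnesses.*

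## 6 Lower Bounds

Let $\mathcal I(T,A,L)$ be the class of instances of horizon $T$ that have a witness of area at most $A$ and mass at least $2^{-L}$. An algorithm *solves* the class at cost $\bar n$ if, on each instance, it generates a correct trace with probability at least $1/2$ and makes at most $\bar n$ expansions in expectation. For $L\ge1$, EPB solves it at cost $O(AL)$.

In this section, algorithms see every sampled step, every numerical score, and the correctness of every complete trace they generate. They access the generator only through expansions. We write $m=\lceil2\log_2A\rceil$, and $c>0$ denotes an absolute constant.

### 6.1 Optimality of the compute budget

**Theorem 2 (Knowing the calibration does not help).** *Suppose*
$$48m^2\le L\le T\le A/2. \tag{2}$$
*Every algorithm that solves $\mathcal I(T,A,L)$ has cost at least $cAL/\log^3A$, even if it is given the function $g$ and the mass $Z$ of the witness.*

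### 6.2 Necessity of backtracking

**Theorem 3 (Frontier-only search is polynomially slower).**

*(a) Let $T\ge5$, $A\ge2T$ and $L=\log_2A$. Every frontier-only method that solves $\mathcal I(T,A,L)$ has cost at least $cTA$. The same holds for Greedy Selection and Subpool Selection [1], with any parent and child budgets and any number of rounds.*

*(b) Assume (2), and let $J$ be an integer with $1\le J\le L/m$. Every frontier-only method with restarts that solves $\mathcal I(T,A,L)$ has cost at least*
$$c\min\left\{\frac{TA}{J},\ \frac{JAL}{\log^3A}\right\}.$$

Taking $A=2T$ in (a) gives the second row of Table 1. Taking $A=2T$, $J=\lceil T^{1/3}\rceil$ and $L=mJ$ in (b), with $T$ large, gives the third.

The instance for (a) has one hard step at an unknown position, and the PRM notices a mistake there one step late. A frontier-only method must be wide at most positions, since it learns which one mattered only after leaving it. Greedy and Subpool Selection retain the right prefix, but its failed children outrank it. The instance for (b) has many hard steps, preceded by a problem that each pass must solve afresh.

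These separations come from miscalibration. If $g$ and $Z$ are known, the thresholds can be fixed in advance and the rollouts run in one pass at cost $O(A\log(2/Z))$; see Appendix A.5.

## 7 Conclusion

With backtracking, the order of PRM scores is worth as much as their best recalibration, up to logarithmic factors in the worst-case cost. Without backtracking, it is worth polynomially less. This gives a precise sense in which historical prefixes save tokens, as Tran et al. observed empirically.

The results have several limits. One recalibration must serve all prefix lengths of a given prompt. We count generated steps, and do not charge for storing or rebuilding KV caches. The constants are not optimized, and we have not tested EPB on language models. We also do not know the exact size of the gap when restarts are allowed.

## Appendix A. Analysis of Entry-Point Backtracking

Fix a witness $(G,g)$ and set $g(-\infty)=0$. Let $\mathcal F_t$ be the history before the pilot of round $t$. Let $\mathcal H_t$ also include that pilot, so that $s_{t+1}$ is $\mathcal H_t$-measurable.

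Write $h_s(z,u)$ for the probability that an $s$-rollout from $z$ contains $u$. For $S\subseteq G$, let $F^S_s(z)=\sum_{u\in S}h_s(z,u)$. Then $F_s^S(z)\le V_G(z)$.

We use the following Chernoff bound. If $X$ is a sum of independent variables in $[0,T]$ and has mean $\mu$, then
$$\Pr(X\le\mu/2)\le e^{-\mu/(8T)}. \tag{3}$$
With $T=1$, it also holds for hypergeometric $X$ [19].

### A.1 An identity for entry points

We first compute the effect of replacing a rollout by its entries.

**Lemma 1.** *Let $s\le s'$ and $r(z)>s$. Let $Y$ be the set of $s'$-entries of an $s$-rollout from $z$.*

*(i) For every prefix $u$ with $r(u)>s'$, we have $\mathbb E\sum_{y\in Y}h_{s'}(y,u)=h_s(z,u)$.*

*(ii) For $S\subseteq G$, the variable $\sum_{y\in Y}F_{s'}^S(y)$ has mean $F_s^S(z)$ and variance at most $2g(s')F^S_s(z)$.*

*Proof.* Whether $y_i$ is an entry is determined by $y_0,\ldots,y_i$. If it is, the continuation up to the first score at most $s'$, or up to completion, is an $s'$-rollout from $y_i$. A visit to $u$ belongs to exactly one of these continuations. This proves (i), and summing over $u\in S$ gives the mean in (ii).

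Let $\xi_i=F^S_{s'}(y_i)$ if $y_i$ exists and is an entry, and $\xi_i=0$ otherwise. The term $\xi_0$ is deterministic. Suppose $y_i$ is an entry with $i\ge1$. The rest of the path is an $s$-rollout from $y_i$, whose entries are the entries $y_j$ with $j\ge i$. By the mean formula and (1),
$$\mathbb E\Big[\sum_{j\ge i}\xi_j\,\Big|\,y_0,\ldots,y_i\Big]=F_s^S(y_i)\le V_G(y_i)\le g(r(y_{i-1}))\le g(s').$$
The variance is therefore at most
$$\mathbb E\Big(\sum_{i\ge1}\xi_i\Big)^2\le2\,\mathbb E\sum_{i\ge1}\xi_i\sum_{j\ge i}\xi_j\le2g(s')F^S_s(z).\qquad\square$$

### A.2 Cost of a round

The Top-$N$ rule controls the cost without any assumption on the PRM.

**Lemma 2.** *If $N\ge2T$, EPB makes at most $36N(R+1)$ expansions in expectation.*

*Proof.* For $s\ge s_t$, define the nonincreasing function
$$\mu_t(s)=\sum_{z\in\mathcal P_t}\ \sum_{u\text{ open},\ r(u)>s}h_{s_t}(z,u).$$
Given $\mathcal F_t$, running one rollout from each member of $\mathcal P_t$ has expected cost $\mu_t(s_t)$. We have $\mu_0(s_0)=T$. By Lemma 1(i),
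$$\mathbb E[\mu_{t+1}(s_{t+1})\mid\mathcal H_t]=2\mu_t(s_{t+1}).$$

Condition on $\mathcal F_t$ and fix $x\ge2N$. Among the finitely many possible values of $s_{t+1}$, let $s$ be the largest with $\mu_t(s)\ge x$. If there is none, then $\mu_t(s_{t+1})<x$ surely. Otherwise, $\mu_t(s_{t+1})\ge x$ implies $s_{t+1}\le s$, and so the pilot expands fewer than $N$ prefixes with score above $s$.

This count is a sum of independent variables in $[0,T]$ with mean $\mu_t(s)\ge x\ge2N$. By (3), the event has probability at most $e^{-x/(8T)}$. Integrating over $x$ gives
$$\mathbb E[\mu_t(s_{t+1})\mid\mathcal F_t]\le2N+8T\le6N.$$
Hence $\mathbb E\mu_t(s_t)\le12N$ for all $t\le R$. Each round runs three rollouts per pool member, and the final step runs one. $\square$

### A.3 Adaptive thresholds

We next show that the thresholds do not rise too quickly on the scale of $g$.

**Lemma 3.** *If $N\ge2T$, then $\ \mathbb E\sum_{t<R}2^{-t}g(s_{t+1})\le6AZ/N$.*

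*Proof.* Fix $v\ge0$. Let $U$ be the set of open prefixes $u$ with $g(r(u))>v$, and put $Q(v)=\sum_{u\in U}p(u)$. Then $\int_0^\infty Q(v)\,dv=AZ$.

Let $\tau$ be the first $t<R$ with $g(s_{t+1})>v$, or $\infty$ if there is none. We have $\sum_{t<R}2^{-t}\mathbf 1\{g(s_{t+1})>v\}\le2\cdot2^{-\tau}$. After integrating over $v$, it therefore suffices to prove
$$\mathbb E\,2^{-\tau}\le3Q(v)/N. \tag{4}$$

On $\{\tau\ge t\}$, every member of $U$ scores above $s_t$. Put
$$\lambda_t=\sum_{z\in\mathcal P_t}\sum_{u\in U}h_{s_t}(z,u),\qquad w_t=\frac{3\lambda_t}{2N}.$$
Then $\lambda_0=Q(v)$. On $\{\tau>t\}$, Lemma 1(i) gives $\mathbb E[w_{t+1}\mid\mathcal H_t]=2w_t$.

Let $K_i\le T$ count the visits of the $i$-th pilot rollout to $U$, and let $K=\sum_iK_i$. If $\tau=t$, the threshold has risen and all of the top $N$ prefixes lie in $U$. Thus $K\ge N$, and
$$\sum_{i\ne j}K_iK_j\ge K(K-T)\ge N^2/2.$$
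Given $\mathcal F_t$, the $K_i$ are independent, so the left side has mean at most $\lambda_t^2$. On $\{\tau\ge t\}$, Markov's inequality gives
$$\theta_t:=\Pr(\tau=t\mid\mathcal F_t)\le\min\{1,w_t^2\}.$$

Consider the concave function $\psi(w)=1-(1-w)_+^2$ on $[0,\infty)$. For $0\le\theta\le\min\{1,w^2\}$, it satisfies
$$\theta+\tfrac12(1-\theta)\psi(2w)\le\psi(w). \tag{5}$$
For $w\le1/2$, this follows from $\psi(w)-\psi(2w)/2=w^2$. For $1/2\le w\le1$, it follows from $(1+w^2)/2\le2w-w^2$. For $w\ge1$, the right side equals $1$.

By Jensen's inequality and (5), the process
$$2^{-\tau}\mathbf 1\{\tau<t\}+2^{-t}\psi(w_t)\mathbf 1\{\tau\ge t\},\qquad 0\le t\le R,$$
is an $(\mathcal F_t)$-supermartingale. Hence $\mathbb E2^{-\tau}\le\psi(w_0)\le2w_0$, which is (4). $\square$

### A.4 Proof of Theorem 1

Since $N\ge6A\ge2T$, Lemma 2 gives part 1.

For $S\subseteq G$, define
$$M_t^S=2^{-t}\sum_{z\in\mathcal P_t}F^S_{s_t}(z)\quad(t\le R),\qquad M^S_{R+1}=2^{-R}\sum_{x\in\mathcal O}\mathbf 1\{x\in S\}.$$
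Then $M_0^S=p(S)$. Set $d_t=2^{-t}g(s_{t+1})$ for $t<R$. Also set $d_R=2^{-R}\le\varepsilon Z$ and $\mathcal H_R=\mathcal F_R$. For every $t\le R$,
$$\mathbb E[M^S_{t+1}\mid\mathcal H_t]=M^S_t,\qquad \mathrm{Var}(M^S_{t+1}\mid\mathcal H_t)\le d_tM^S_t. \tag{6}$$
For $t<R$, this follows by applying Lemma 1(ii) to the fresh rollouts, which are independent given $\mathcal H_t$. For $t=R$, it is the variance bound for a sum of independent indicators.

Let $\zeta$ be the first $t<R$ with $d_0+\cdots+d_t>\varepsilon Z$, or $R+1$ if there is none. By Lemma 3 and Markov's inequality,
$$\Pr(\zeta\ne R+1)\le\frac{6A}{\varepsilon N}\le\varepsilon.$$
The event $\{\zeta>t\}$ belongs to $\mathcal H_t$, and on it $\mathbb E[M^S_\zeta\mid\mathcal H_t]=M^S_t$. Thus $\mathbb EM_\zeta^S=p(S)$, and (6) gives
$$\mathrm{Var}(M^S_\zeta)\le\mathbb E\sum_{t<\zeta}d_tM^S_t=\mathbb E\Big[M^S_\zeta\sum_{t<\zeta}d_t\Big]\le2\varepsilon Z\,p(S)\le2\varepsilon Z^2. \tag{7}$$
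Chebyshev's inequality yields $\Pr(M^G_\zeta=0)\le2\varepsilon$. The event $\mathcal E=\{\zeta=R+1,\ M_\zeta^G>0\}$ therefore has probability at least $1-3\varepsilon$. This proves part 2.

For part 3, fix $S\subseteq G$ and put
$$\pi=\frac{p(S)}Z,\qquad \Delta=1-\frac{M^G_\zeta}Z,\qquad \Gamma=\frac{(1-\pi)M^S_\zeta-\pi M_\zeta^{G\setminus S}}Z.$$
Both $\Delta$ and $\Gamma$ have mean zero. By (7) and the triangle inequality, both have $L^2$ norm at most $\sqrt{2\varepsilon}$.

Let $\rho=M_\zeta^S/M_\zeta^G$, with $\rho=\pi$ when the denominator vanishes. Then $(\rho-\pi)(1-\Delta)=\Gamma$, so
$$\rho-\pi=\Gamma+\Gamma\Delta+(\rho-\pi)\Delta^2.$$
Since $|\rho-\pi|\le1$, we get $|\mathbb E\rho-\pi|\le4\varepsilon$. On $\mathcal E$, the chosen trace lies in $S$ with conditional probability $\rho$. Its unconditional probability of lying in $S$ is thus at least $\pi-7\varepsilon$. This holds for every $S\subseteq G$, which proves part 3. $\square$

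### A.5 Consequences

*Proof of Corollary 1.* For (a), let $G$ contain all correct traces and take $g=C\kappa f$. Then (1) holds. Since $\mathbb E_pV^\star(x_{1:h})=Z^\star$ for every $h$, the area is at most $C\kappa^2T$.

For (b), let $G$ consist of the correct traces whose open prefixes all satisfy $V^\star\le2\kappa T\widehat V$. Markov's inequality and a union bound give $p(G)\ge Z^\star/2$. Take $g=2C\kappa Tf$. If $\mathrm{pa}(y)$ violates the inequality defining $G$, then $V_G(y)=0$. Otherwise $V_G(y)\le CV^\star(\mathrm{pa}(y))\le g(r(\mathrm{pa}(y)))$. The area is at most $4C\kappa^2T^2$. Apply Theorem 1 in both cases. $\square$

*Proof of Corollary 2.* In phase $j=2,3,\ldots$, run EPB with $N=2^iT$ and $R=2^{j-i}$ for each $1\le i<j$. Stop when a correct trace is returned. By Lemma 2, phase $j$ has expected cost $O(j2^jT)$.

Let $j_0=\lceil\log_2(864A/T)\rceil+\lceil\log_2L\rceil$. By Theorem 1 with $\varepsilon=1/12$, each phase $j\ge j_0$ succeeds with probability at least $3/4$, independently of the others. The total expected cost is $O(j_02^{j_0}T)=O(AL\log(AL/T))$. $\square$

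*Known calibration.* Suppose $g$ and $Z$ are known. Omit the pilots, and let $s_{t+1}$ be the largest score $s$ of an open prefix with $g(s)\le2^t\varepsilon Z/R$, or $-\infty$ if there is none. A prefix can be tested against this threshold by evaluating $g$. Now $\sum_{t<R}d_t\le\varepsilon Z$ surely, so the accuracy bounds of Appendix A.4 apply.

By Lemma 1(i), round $t$ expands an open prefix $u$ at most $2^{t+1}p(u)\mathbf 1\{r(u)>s_t\}$ times in expectation. Summing over $t$ and $u$ gives cost at most $2T+8AR/\varepsilon$. The rollouts no longer interact through the thresholds, and each starts at a prefix of the rollout that created it. All expansions can therefore be scheduled in order of length.

## Appendix B. Proofs of the lower bounds

### B.1 Building blocks

In all our instances, each prefix is *accepted* or *rejected*. Descendants of a rejected prefix are rejected and use a fixed dummy symbol, so they reveal nothing. A trace is correct exactly when it is accepted. Rejected open prefixes score $1/2$. Accepted prefixes of length $h<T$ score $1/2+(h+1)/(2T)$.

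Call a prefix *viable* if it has a correct continuation. Let $a_h$ and $e_h$ be the total probabilities of accepted and viable prefixes of length $h$. In our constructions, all viable prefixes of length $h$ have the same value, which must then be $Z/e_h$.

Let $G$ contain all correct traces. Let $g$ be zero at the rejected score and $Z/e_{h+1}$ at the accepted score of length $h$. Since $e_h$ is nonincreasing, $g$ extends to a nondecreasing function. This gives a witness of area
$$\sum_{h<T}a_h/e_{h+1}. \tag{8}$$

We concatenate blocks at whose ends every accepted prefix is viable. Their contributions to (8) add, and their acceptance probabilities multiply. A *free step* rejects nothing and contributes $1$.

### B.2 A hidden hard step

Let $D$ be a positive multiple of $4$ and let $q\ge2$. A *segment* has $D+1$ steps, each uniform on $[q]$. It has a hidden position $i\in[D]$ and a hidden symbol $x^\ast\in[q]$. A prefix whose $i$-th step in the segment differs from $x^\ast$ is rejected at step $i+1$, and not before. The segment has acceptance probability $1/q$ and contributes $D-1+2q$ to (8).

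A pass *enters* a block if it expands an accepted prefix at the start of the block. It *clears* the block if it generates an accepted prefix at the end.

**Lemma 4.** *Suppose that, when a pass enters a segment, $(i,x^\ast)$ is uniform and independent of the history. Let $X$ count the expansions this pass makes in the segment. Conditionally on the history,*
$$\Pr(\text{the pass clears the segment})\le\frac14+\frac{4\,\mathbb EX}{Dq}.$$

*Proof.* Run the pass on a null segment that rejects nothing. Let $n_j$ be the expected number of times it samples step $j$ from an accepted parent.

If the hidden position is $i$, the real run and the null run can be coupled to agree until the pass leaves step $i$. The pass cannot return to that step. It therefore clears the segment with probability at most $n_i/q$, and it makes at least $n_1+\cdots+n_i$ expansions in expectation.

Averaging over $i$ gives $\mathbb EX\ge\frac14\sum_{j\le3D/4}n_j$. The probability of clearing is at most $\frac14+\frac1{Dq}\sum_{j\le3D/4}n_j$. $\square$

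### B.3 A hidden key

The second block makes the algorithm detect a small bias, as in best-arm identification [17]. Assume (2) and put
$$b=\left\lfloor\frac{L}{24m^2}\right\rfloor,\qquad k=\left\lfloor\frac{A}{48mb}\right\rfloor,\qquad W=kb^2.$$
Then $b\ge2$, $k\ge m$, $2^m\ge b^2$, and
$$W\ge\frac{Ab}{96m}\ge\frac{AL}{4608\,m^3}. \tag{9}$$

A *lock* has a hidden key $\omega\in[k]\times\{0,1\}^m$. It consists of the following steps.

1. The first step is a uniform label in $[k]$.
2. There follow $m$ stages. Each consists of a uniform bit and then $b$ *tests*. A prefix is *on key* if its label and its bits so far agree with $\omega$. A test accepts an on-key prefix with probability $(1+1/b)/2$, and any other accepted prefix with probability $1/2$. The outcome is drawn afresh at each expansion.
3. The last step, the *check*, rejects every prefix that is not on key.

The length is $\ell=2+m(b+1)\le2mb\le T/12$. Since $(1+1/b)^b\ge2$, the acceptance probability is at least $2^{-mb}/k\ge2^{-L/2}$.

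Inside the lock, the viable prefixes are those that are accepted and on key. Let $\gamma_j$ be the ratio of accepted to viable mass before stage $j$. Then $\gamma_1=k$. The bit doubles this ratio and the tests decrease it, with
$$\gamma_{j+1}=1+(2\gamma_j-1)(1+1/b)^{-b}\le\gamma_j+\tfrac12.$$
The ratio thus never exceeds $2k+m\le3k$. The first step contributes $k$ to (8), and every later step keeps at least half of the viable mass. The lock therefore contributes at most $6k\ell\le A/4$.

An algorithm *opens* the lock if it generates an accepted prefix at its end. To handle many locks at once, we need a bound that is linear in the expected cost.

**Lemma 5.** *Let the key be uniform. Any algorithm that makes $\bar n$ expansions in the lock in expectation opens it with probability at most $48\bar n/W$.*

*Proof.* Stop the algorithm when it opens the lock or has made $n^\ast=\lfloor W/24\rfloor$ expansions in it. By Markov's inequality, this lowers the opening probability by at most $24\bar n/W$.

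Consider three laws of the stopped transcript. Under $P_\omega$, the lock is real and has key $\omega$. Under $P_0$, all tests are fair and the check rejects everything. Under $Q_\omega$, all tests are fair and the check uses $\omega$.

Let $\nu$ be the expected number of expansions under $P_0$. Under $P_0$, let $\alpha_\omega$ be the probability of checking an accepted prefix that matches $\omega$. Let $\beta_\omega$ be the expected number of tests of accepted prefixes that are on key for $\omega$. Since $P_0$ does not depend on the key,
$$\mathbb E_\omega\alpha_\omega\le\frac{\nu}{k2^m},\qquad \mathbb E_\omega\beta_\omega\le\frac\nu k.$$

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}$. The laws $Q_\omega$ and $P_0$ can be coupled until the first matching check, at which the $Q_\omega$ run stops. Hence $H^2(Q_\omega,P_0)\le2\alpha_\omega$, and the expected number of on-key tests under $Q_\omega$ is at most $\beta_\omega$.

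Each such test contributes $-\frac12\ln(1-b^{-2})\le b^{-2}$ to $\mathrm{KL}(Q_\omega\|P_\omega)$, and no other expansion contributes. The chain rule and the triangle inequality for $H$ give
$$\eta:=\mathbb E_\omega H^2(P_\omega,P_0)\le\mathbb E_\omega\big[4\alpha_\omega+2\beta_\omega/b^2\big]\le6\nu/W.$$

Pointwise, $P_0\le2P_\omega+2(\sqrt{P_0}-\sqrt{P_\omega})^2$. Integrating the number of expansions, which is at most $n^\ast$, yields
$$\nu\le2\bar n+2n^\ast\eta\le2\bar n+\nu/2.$$
So $\nu\le4\bar n$. Opening has probability zero under $P_0$, and therefore has average probability at most $\eta\le24\bar n/W$ under $P_\omega$. Adding the loss from stopping proves the lemma. $\square$

*Proof of Theorem 2.* Use one lock with a uniform key, followed by free steps. The area is at most $A/4+T\le A$, and the mass is at least $2^{-L}$. Neither $g$ nor $Z$ depends on the key. Generating a correct trace requires opening the lock, so Lemma 5 gives $\bar n\ge W/96$. Now apply (9). $\square$

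### B.4 Proof of Theorem 3(a)

Use one segment with $D=4\lfloor(T-1)/4\rfloor$ and $q=\lfloor A/4\rfloor$, followed by free steps. The area is at most $T+2q\le A$, and the mass is $1/q\ge2^{-L}$. For a frontier-only method, Lemma 4 gives $\bar n\ge Dq/16\ge cTA$.

We now recall Subpool Selection [1]. It has a child budget $N'$ and a parent budget $M'\le N'$. Its pool $\mathcal P$ starts with $N'$ one-step samples. Each round draws a uniform subpool of size $\max\{M',\lfloor\rho|\mathcal P|\rfloor\}$, where $\rho$ is the mean score in the pool. It generates $N'$ children from the top $M'$ members of the subpool and adds them to $\mathcal P$. Greedy Selection uses $\rho=1$. In our instance, both methods have $\rho\ge1/2$.

Take the hidden position to be $i=2$. A successful run needs at least $(T-1)N'$ expansions, which proves the claim if $N'\ge q/64$.

Suppose $N'<q/64$, and set $a=\lfloor q/8\rfloor$. Then $q>64$, $a+N'\le q/4$ and $a/3\ge2M'$. With probability at least $3/4$, the first $a+N'$ attempts at step $2$ all miss $x^\ast$. On this event, success requires at least $a$ attempts. At the end of the round containing the $a$-th attempt, the pool has at least $a$ accepted prefixes of length $2$, and they outrank every viable prefix.

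Until a viable prefix is expanded again, such an expansion requires a subpool with fewer than $M'$ of these $a$ blockers. Each subpool contains at least a third of the pool. By (3), this happens with probability at most $e^{-a/24}$ per round.

Success within $e^{a/24}/8$ rounds therefore has probability at most $1/4+1/8$. A method that succeeds with probability $1/2$ must run longer with probability at least $1/8$. Its expected cost is at least $e^{a/24}/64=\Omega(q^2)=\Omega(TA)$. $\square$

### B.5 Proof of Theorem 3(b)

Condition (2) implies $m\ge16$, so $J\le T/16$. Put
$$D=4\left\lfloor\frac T{16J}\right\rfloor\ge\frac T{8J},\qquad q=\left\lfloor\frac A{8J}\right\rfloor\ge\frac A{16J}.$$

The first step of the instance is uniform on $JW$ symbols. Each symbol leads to its own lock, and these locks have independent uniform keys. The locks are followed by $J$ segments with independent uniform hidden pairs, shared by all first symbols. The remaining steps are free.

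The blocks fit, since $1+\ell+J(D+1)\le T$. The area is at most $A/4+2qJ+T\le A$. The mass is at least $2^{-L/2}q^{-J}\ge2^{-L/2-Jm/2}\ge2^{-L}$. Hence every such instance lies in $\mathcal I(T,A,L)$.

Consider a method with restarts that solves the class at cost $\bar n$. Let $Y$ be the number of passes that clear a lock. We claim that
$$\mathbb E\min\{Y,J\}\le49\bar n/W. \tag{10}$$
Apply Lemma 5 to each lock, treating the rest of the instance as internal randomness of the algorithm. Summing shows that the expected number of distinct locks opened is at most $48\bar n/W$.

Call a draw of the first step a *repeat* if its lock is already open and is among the first $J$ locks opened. Each draw is a repeat with conditional probability at most $1/W$, so the expected number of repeats is at most $\bar n/W$. A pass that clears a lock either opens a new lock or draws the symbol of a lock opened in an earlier pass. Thus $\min\{Y,J\}$ is at most the number of locks opened plus the number of repeats. This proves (10).

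Call a segment *easy* if the first pass to enter it also clears it. Before that pass enters, the hidden pair of the segment is independent of the history. By Lemma 4, the expected number of easy segments is at most $J/4+4\bar n/(Dq)$.

On success, every segment is entered. Assign to each segment that is not easy the first pass that entered it. This pass cleared a lock and all earlier segments, and it entered no later segment. Distinct segments therefore receive distinct passes, each counted by $Y$. Consequently,
$$J\cdot\mathbf 1\{\text{success}\}\le\#\{\text{easy segments}\}+\min\{Y,J\}.$$
Taking expectations and using (10) gives
$$\frac J2\le\frac J4+\frac{4\bar n}{Dq}+\frac{49\bar n}{W}.$$
It follows that $\bar n\ge\min\{JDq/32,\ JW/392\}$. The bounds on $D$ and $q$, together with (9), complete the proof. $\square$
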